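# SHARP WORST-CASE BOUNDS FOR A REGULARIZED GAUSS–NEWTON TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** TREGS is a trust region Gauss–Newton method for ill-conditioned least squares problems [E. de Sturler and M. E. Kilmer, *SIAM J. Sci. Comput.*, 33 (2011), pp. 3057–3086]. It gives priority to the singular components with the largest residual coefficients. We determine its worst-case cost. For problems with $n\ge2$ unknowns and fixed, sufficiently large bounds on the Jacobian, the Hessian, and the initial residual, reducing the gradient norm to a small tolerance $\epsilon$ takes $\Theta(n\tau^{-2}\epsilon^{-2})$ Jacobian evaluations, where $\tau=O(\epsilon)$ is the singular value cut-off. For the published cut-offs this is $\Theta(n\epsilon^{-4})$, against $O(\epsilon^{-2})$ for Levenberg–Marquardt. If $n\ge5$ and $\epsilon\sqrt n$ is small, the lower bound holds for every choice of trust region radii, from an open set of starting points, for an analytic residual whose objective function is a strictly convex quadratic. We also determine, up to a constant factor, the fraction of the optimal model reduction that the step guarantees for small $\epsilon$. Finally, we give a problem on which, from a suitable initial radius, TREGS stops after one accepted step, while Levenberg–Marquardt with the same radius rule needs order $\epsilon^{-2}$ steps. All examples depend on $\epsilon$.

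**Key words.** nonlinear least squares, Gauss–Newton, Levenberg–Marquardt, trust region methods, filter factors, evaluation complexity

**AMS subject classifications.** 65K05, 65F22, 90C30, 90C60

## 1. Introduction.

Fitting a parameterized model to data leads to the problem

$$\min_{p\in\mathbb R^n}F(p),\qquad F(p)=\tfrac12\|r(p)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m. \tag{1.1}$$

In diffuse optical tomography (DOT), each evaluation of $r$ or of its Jacobian $J$ can require many solutions of a partial differential equation. The number of evaluations is therefore the natural measure of cost. We study how many are needed to reach $\|\nabla F(p)\|\le\epsilon$.

De Sturler and Kilmer [7] designed the method TREGS to reduce this number. The Levenberg–Marquardt (LM) method damps all singular components of the Gauss–Newton step through one parameter. TREGS instead discards the singular values below a cut-off $\tau$ and treats the remaining components individually, using generalized cross validation (GCV) [8] to decide which are critical. In the DOT experiments of [7], it is often several times cheaper than LM.

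The theory in [7] shows that, until the gradient test is met, every step attains a fraction $\kappa>0$ of the optimal model reduction. The constant obtained there is of order $\epsilon^6/n$, and no bound on the number of evaluations is given. The cut-off is presented as a mainly theoretical device that may be taken arbitrarily small, and the advantage over LM is established only by experiment.

In this paper, we find how far these results can be improved. We work with fixed bounds on $\|J\|$, $\|\nabla^2F\|$, and $F(p_0)$, and with small $\epsilon$. For the cut-offs of [7], the best value of $\kappa$ has order $\min(\epsilon^2,\epsilon/\sqrt n)$ (Theorem 3.3). The worst-case number of steps has order $n\tau^{-2}\epsilon^{-2}$, which is $n\epsilon^{-4}$ for those cut-offs (Corollary 4.2). So decreasing $\tau$ has a quadratic price.

Our main result, Theorem 4.6, shows that no management of the trust region can improve this bound when $n\ge5$ and $\epsilon\sqrt n$ is small. The radii may even be chosen with full knowledge of the problem. In the other direction, Theorem 5.1 shows that TREGS can save a factor of order $\epsilon^{-2}$ in Jacobian evaluations over LM with the same radius rule. No larger order is possible.

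Trust region methods that attain a fixed fraction of the Cauchy decrease need $O(\epsilon^{-2})$ steps [9, 5], for a wide class of radius rules [13]. Lower bounds of that order are known for particular methods [4], for general methods in high dimension [3], and for methods of Gauss–Newton type [15]. Larger exponents occur when the model Hessians grow without bound [10]. In our examples the model Hessians are bounded and the gradients are exact. The closest upper bound we know is [1, Theorem 5.1], for a method with elliptical trust regions. Its constant grows as the inverse square of an assumed lower bound on the singular values. We know of no earlier complexity bounds for TREGS.

Several of our ingredients have precedents. That Newton directions can become nearly orthogonal to the gradient is classical [12, 2]. The counting argument in section 3.2 follows [9, 5], and the example in section 4.1 uses the idea from [4] of shaping a function on the scale of one step. Selecting the largest residual coefficient is the Gauss–Southwell–Lipschitz rule of [11], applied to the model in the basis of singular vectors. One block of our quadratic in section 4.2 has the form used in [14] for a lower bound on greedy coordinate descent.

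Section 2 states the algorithm. We prove upper bounds in section 3 and lower bounds in section 4. Section 5 contains the comparison with LM, and section 6 lists the questions that remain.

## 2. Background and motivation.

All norms are 2-norms. For the upper bounds, we assume that $r$ is twice continuously differentiable and that

$$\|J(p)\|\le\sigma_+,\quad \|\nabla^2F(p)\|\le L\quad\text{for all }p,\qquad L\ge\sigma_+^2,\qquad F(p_0)\le F_0, \tag{2.1}$$

$$0<\tau\le\frac{\epsilon}{2\sqrt{F_0}}. \tag{2.2}$$

The condition $L\ge\sigma_+^2$ can always be met by increasing $L$. In [7], the cut-off must satisfy $\tau<\epsilon/\|r(p_0)\|$. The proofs there use $\tau=\epsilon/(\sqrt2\|r(p_0)\|)$, and the experiments use $\tau=0.1\epsilon/\|r(p_0)\|$. We call these two values the *published cut-offs*. Both satisfy (2.2) with $F_0=F(p_0)$.

### 2.1. The solution update.

Let $J=\sum_i\sigma_iu_iv_i^T$ be the reduced SVD at the current point, and put

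$$b_i=u_i^Tr,\qquad t_i=b_i/\sigma_i,\qquad g=\nabla F=\sum_i\sigma_ib_iv_i .$$

A step has the form $s=-\sum_i\psi_it_iv_i$, with filter factors $\psi_i\in[0,1]$. It reduces the Gauss–Newton model by

$$R(s)=-g^Ts-\tfrac12\|Js\|^2=\tfrac12\sum_ib_i^2\psi_i(2-\psi_i).$$

Consequently,

$$\tfrac12\|Js\|^2\le\tfrac12\sum_i\psi_ib_i^2\le R(s)\le\sum_i\psi_ib_i^2=-g^Ts. \tag{2.3}$$

The update depends on the radius $\delta$ and on a parameter $\nu\in(0,1)$, which is $0.75$ or $0.8$ in [7]. We write $\omega=\sqrt{1-\nu^2}$.

**Algorithm SU** [7, section 4.1].

1. If $\sum_it_i^2\le\delta^2$, return the Gauss–Newton step, with all $\psi_i=1$. Otherwise, let $K=\{i:\sigma_i\ge\tau\}$ and set $\psi_i=0$ for $i\notin K$. Choose a threshold $\theta$, and call the indices in $I=\{i\in K:|b_i|>\theta\}$ *critical*.
2. Starting from $s=0$, visit the indices of $K$ not yet included, in order of decreasing $\sigma_i$.
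   - If $\|s-t_iv_i\|\le\nu\delta$, include $i$ with $\psi_i=1$.
   - Otherwise, if $i\in I$, include $i$ and all later critical indices as one batch, with the factors that maximize $R$ subject to $\|s\|\le\delta$.
   - Otherwise, skip $i$.
3. Visit the skipped indices, beginning with one of largest $|b_i|$ and continuing by decreasing $\sigma_i$. Give each the largest $\psi_i\in[0,1]$ that keeps $\|s\|\le\delta$.

The *GCV rule* of [7] chooses $\theta\in\{|b_i|:i\in K\}$ to minimize

$$G(\theta)=\frac{\big(\|r\|^2-\sum_{i\in I}b_i^2\big)^{1/2}}{m\,(m-|I|)}. \tag{2.4}$$

By a *threshold rule* we mean any way of choosing $\theta\ge\min_{i\in K}|b_i|$, so that some index is noncritical. We call a step *complete* if $\psi_i=1$ for all $i\in K$.

### 2.2. The trust region iteration.

Fix $0<\eta_1\le\eta_2<1$. The defaults are $\eta_1=0.01$ and $\eta_2=0.9$. While $\|g\|>\epsilon$, TREGS computes a trial step by Algorithm SU, evaluates

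$$\rho=\frac{F(p)-F(p+s)}{R(s)},$$

and acts as follows.

- If $\rho\ge\eta_2$ and $s$ is incomplete, it saves $s$, doubles $\delta$, and tries again.
- If $\rho<\eta_1$, it halves $\delta$. It accepts the step last saved at $p$ if there is one, and otherwise tries again.
- In all other cases, it accepts $s$ and keeps $\delta$.

Each trial costs one function evaluation, and each accepted step costs one Jacobian evaluation.

We have made three details of the pseudocode in [7] explicit. Filter factors are nonnegative, saved steps are forgotten when $p$ changes, and the Gauss–Newton step of the truncated Jacobian ends the doubling. The last two conventions play no role in section 4.

The source of the slow convergence is that the slope of $F$ along $v_i$ is $\sigma_i|b_i|$, whereas Algorithm SU compares the numbers $|b_i|$. Suppose that the gradient, of norm about $\epsilon$, is spread over about $n$ components with $\sigma_i\approx1$. A component with $\sigma_j\approx\tau$ and a slightly larger $|b_j|$ can then take the whole step, although its slope is only about $\tau\epsilon/\sqrt n$. The work in section 4 is to make this situation persist.

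## 3. Upper bounds.

The results of this section hold for every threshold rule.

### 3.1. The fraction of optimal reduction.

**Lemma 3.1.** *Let $K\neq\emptyset$ and $B=\max_{i\in K}|b_i|$. If the step $s$ is incomplete, then $\|s\|=\delta$ and $R(s)\ge\frac12\omega\tau B\delta$.*

*Proof.* An index of $K$ receives a factor below 1 only when the constraint $\|s\|\le\delta$ is active. Hence $\|s\|=\delta$. The step uses only indices in $K$, so (2.3) gives $R(s)\ge\frac12\tau^2\delta^2$. This proves the claim if $B\le\tau\delta$.

Suppose that $B>\tau\delta$, and put $\psi=\omega\tau\delta/B<1$. Every $j\in K$ with $|b_j|=B$ satisfies $\psi|t_j|\le\omega\delta$. If one of these indices passes the first test in step 2, then $R(s)\ge\frac12B^2\ge\frac12\psi B^2$. Assume that none does.

If $I\ne\emptyset$, these indices are critical and belong to the batch. Before the batch we have $\|s\|\le\nu\delta$. So it is feasible to take $\psi_j=\psi$ for one such $j$ and zero for the rest of the batch, and the optimal batch does at least as well.

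If $I=\emptyset$, step 3 begins with $\|s\|\le\nu\delta$ and with such an index $j$, which receives $\psi_j\ge\psi$.

In both cases $R(s)\ge\frac12\psi B^2=\frac12\omega\tau B\delta$. ∎

Define

$$\chi=\frac{\omega\tau}{\sigma_+\sqrt{8n}},\qquad \kappa_1=\frac{\epsilon^2}{4\sigma_+^2F_0}.$$

**Lemma 3.2.** *Assume (2.2), $\|J\|\le\sigma_+$, $F(p)\le F_0$, and $\|g\|>\epsilon$. Then $\chi^2\le1/8$, and*

$$R(s)\ge\frac{\|g\|^2}{4\sigma_+^2}\ \text{ if $s$ is complete},\qquad R(s)\ge\chi\|g\|\delta\ \text{ otherwise}. \tag{3.1}$$

*Proof.* We have $\sum_{i\notin K}\sigma_i^2b_i^2\le2F_0\tau^2\le\epsilon^2/2<\|g\|^2/2$. Thus $K\neq\emptyset$, which gives $\tau\le\sigma_+$ and $\chi^2\le1/8$. Moreover,

$$\|g\|^2\le2\sigma_+^2\sum_{i\in K}b_i^2\le2n\sigma_+^2B^2.$$

A complete step has $R(s)\ge\frac12\sum_{i\in K}b_i^2$. For an incomplete step, apply Lemma 3.1. ∎

Let $R^*$ be the largest model reduction in the trust region, which the LM step attains. Let $\kappa_*$ be the infimum of $R(s)/R^*$ over all radii and all problems and points in $\mathbb R^n$ that satisfy the hypotheses of Lemma 3.2.

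**Theorem 3.3.** *Under (2.2), $\kappa_*\ge\min(\kappa_1,\chi)$. If $n\ge2$ and $\kappa_1<1/40$, then also*

$$\kappa_*\le\frac{32}{\omega}\min(\kappa_1,\chi).$$

*Proof.* The model is nonnegative and convex, so $R^*\le\min(F_0,\|g\|\delta)$. The first claim now follows from (3.1). For the second, we specify two linear problems by their Jacobian and current residual.

First, take

$$J=\operatorname{diag}(\sigma_+,\tau/2,0,\dots,0),\qquad r=(\epsilon/\sigma_+,\sqrt{F_0},0,\dots,0)^T,\qquad \delta=2\sqrt{F_0}/\tau.$$

Then $F\le F_0$ and $\|g\|>\epsilon$. Since $|t_2|=\delta$, the Gauss–Newton step does not fit, and $R(s)\le\frac12b_1^2=2\kappa_1F_0$. The step $-t_2v_2$ shows that $R^*\ge F_0/2$. Hence $\kappa_*\le4\kappa_1$.

Second, note that $\tau\le\sigma_+\sqrt{\kappa_1}<\sigma_+/2$. Choose distinct $\sigma_1,\dots,\sigma_{n-1}\in[\sigma_+/2,\sigma_+]$, define $\beta>0$ by $(n+3)\beta^2=2F_0$, and take

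$$J=\operatorname{diag}(\sigma_1,\dots,\sigma_{n-1},\tau),\qquad r=(\beta,\dots,\beta,2\beta)^T,\qquad\delta=\beta/\sigma_+.$$

Then $F=F_0$ and $\|g\|^2\ge\sigma_+^2F_0/10>\epsilon^2$. All $|t_i|$ are at least $\delta$, and $I\subseteq\{n\}$. So the whole step goes to the last component, and $R(s)\le2\beta\tau\delta$. Applying (2.3) to the step $-\delta(n-1)^{-1/2}(1,\dots,1,0)^T$ gives $R^*\ge\sigma_+\beta\delta\sqrt{n-1}/4$. Hence

$$\kappa_*\le\frac{8\tau}{\sigma_+\sqrt{n-1}}\le\frac{32\chi}{\omega}.\qquad∎$$

With equality in (2.2), we have $\kappa_1=(\tau/\sigma_+)^2$. The constant in the proof of [7, Theorem 5.9] then has order $(\tau/\sigma_+)^6/n$.

### 3.2. The number of evaluations.

**Theorem 3.4.** *Assume (2.1) and (2.2), and put*

$$N=\frac{8n\sigma_+^2LF_0}{\eta_1(1-\eta_2)\,\omega^2\tau^2\epsilon^2},\qquad \delta_*=\frac{2(1-\eta_2)\chi\epsilon}{L}.$$

*From any initial radius $\delta_0$, TREGS reaches $\|g\|\le\epsilon$ within $N$ accepted steps and $3N+1+|\log_2(\delta_0/\delta_*)|$ trials.*

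*Proof.* Let $\|g\|>\epsilon$. Since $\chi^2\le1/8$ and $L\ge\sigma_+^2$, we have $\chi\epsilon\delta_*\le\epsilon^2/(4\sigma_+^2)$. By (3.1), every trial with $\delta\le\delta_*$ therefore has $R(s)\ge\chi\epsilon\delta$. Taylor's theorem gives $F(p)-F(p+s)\ge R(s)-L\delta^2/2$. Hence

$$\delta\le\delta_*\quad\Longrightarrow\quad\rho\ge\eta_2. \tag{3.2}$$

Thus repeated halving ends. Repeated doubling also ends, because large radii give complete steps.

Put $D=\chi\epsilon\delta_*/2$. A complete step has $R(s)\ge2D$. An incomplete step is accepted only if its own trial, or the trial at twice its radius, has $\rho<\eta_2$. By (3.2), its radius exceeds $\delta_*/2$, so $R(s)\ge D$. Every accepted step has $\rho\ge\eta_1$, and therefore

$$\sum_{\text{accepted }s}R(s)\le F_0/\eta_1=ND. \tag{3.3}$$

This bounds the number of accepted steps.

Call a doubling *large* if it starts from a radius of at least $\delta_*/2$. Suppose that $j\ge1$ large doublings occur at one iterate. They are consecutive, so the last saved step $s'$ has $R(s')\ge2^{j-1}D\ge jD$. The accepted step is $s'$, an incomplete step of twice the radius, or a complete step. Its model reduction is at least $jD$ in each case. In the last case this holds because $s'$ uses only indices in $K$. By (3.3), there are at most $N$ large doublings in total.

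Let $\ell=\log_2(\delta_0/\delta_*)$. By (3.2), a halving leaves the radius above $\delta_*/2$. So the other doublings occur only at the start, and there are at most $\max(0,-\ell)$ of them. For the same reason, there are at most $N+1+\max(0,\ell)$ halvings. Each trial causes a doubling, a halving, or its own acceptance. Adding the three counts proves the result. ∎

*Remark 3.5.* The count of accepted steps needs only $\chi^2\le1/8$, the bound $R(s)\ge\epsilon^2/(4\sigma_+^2)$ for complete steps, and the bound $R(s)\ge\chi\epsilon\min(\delta,\epsilon/\sigma_+^2)$ for the others. Now use LM steps in the iteration of section 2.2, calling such a step complete if it is the Gauss–Newton step. The Cauchy estimate $R^*\ge\frac12\|g\|\min(\delta,\|g\|/\sigma_+^2)$ of [6, Theorem 6.3.1] gives these bounds with $\chi$ replaced by $1/8$. This recovers the known $O(\epsilon^{-2})$ bound on accepted steps. The same holds for a safeguarded TREGS that substitutes the LM step whenever $R(s)<R^*/4$.

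## 4. Lower bounds.

We give two constructions. The first allows any threshold rule, but it relies on the published radius rule and on a rapidly oscillating objective. The second keeps the GCV rule, allows any radii, and has a quadratic objective. Both contain a parameter $a>0$ that bounds the singular values from below, so they apply to every cut-off $\tau\le a$.

### 4.1. Arbitrary threshold rules.

**Theorem 4.1.** *Let $n\ge2$ and $0<a,\epsilon\le1/6$, and let $\eta_1,\eta_2$ have their default values. There are a problem with $\|J\|\le1$ and $\|\nabla^2F\|\le7$, a starting point with $3\le F(p_0)\le4$, and an initial radius such that TREGS, with any threshold rule and any $\tau\le a$, takes at least $\lfloor(n-1)/(36a^2\epsilon^2)\rfloor$ accepted steps.*

*Proof.* Put $\beta=3\epsilon/\sqrt{n-1}\le1/2$ and $\mu=2a\beta\le\beta/3$. Choose distinct $\lambda_1,\dots,\lambda_{n-1}\in[1/2,1]$. For $p=(x,z)\in\mathbb R\times\mathbb R^{n-1}$, define

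$$\phi(x)=3-\sin(\mu x)-\frac{\mu^2}{2\pi}\sin\frac{2\pi x}{\mu},$$

$$r(p)=\big(\sqrt{2\phi(x)},\ a\cos x,\ a\sin x,\ \lambda_1z_1,\dots,\lambda_{n-1}z_{n-1}\big).$$

Then $F=\phi(x)+\frac12a^2+\frac12\sum\lambda_i^2z_i^2$, with $\phi\ge1$, $|\phi'|\le2\mu$, and $|\phi''|\le7$. The columns of $J$ are orthogonal. Their norms are the $\lambda_i$ and

$$\sigma_x=\big(a^2+\phi'^2/(2\phi)\big)^{1/2}\in[a,2a].$$

Start from $x=0$, $z_i=\beta/\lambda_i$, and $\delta_0=\mu$. The stated bounds on the problem hold, and $\|g\|\ge3\epsilon/2$ as long as $z$ is unchanged.

Suppose that $z$ is unchanged, $\delta=\mu$, and $x=l\mu$ for an integer $l\ge0$ with $(l+1)\mu^2\le1$. Then

$$-\phi'(x)=\mu(1+\cos l\mu^2)\in[3\mu/2,2\mu].$$

So $|b_x|\ge3\beta/2$, while all other $|b_i|$ equal $\beta$. Only the $x$ component can be critical, and every $|t_i|$ exceeds $\delta$. The step therefore increases $x$ by $\mu$ and leaves $z$ fixed.

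The actual reduction is $\sin((l+1)\mu^2)-\sin(l\mu^2)\in[\mu^2/2,\mu^2]$. The model reduction is $|\phi'|\mu-\sigma_x^2\mu^2/2\in[5\mu^2/4,2\mu^2]$. Thus $\rho\in[1/4,4/5]$, so the step is accepted and the radius is kept. By induction, at least $\lfloor\mu^{-2}\rfloor$ steps are taken. ∎

**Corollary 4.2.** *Fix $\nu$, a threshold rule, the default $\eta_1,\eta_2$, and constants $\sigma_+\ge1$, $L\ge\max(7,\sigma_+^2)$, and $F_0\ge4$. Let $n\ge2$ and $\epsilon\le1/6$. For $\tau$ satisfying (2.2), the largest number of accepted steps over all initial radii and all problems satisfying (2.1) is $\Theta(n\tau^{-2}\epsilon^{-2})$. For either published cut-off, it is $\Theta(n\epsilon^{-4})$.*

*Proof.* For the first claim, use Theorem 3.4 and Theorem 4.1 with $a=\tau$. For the second, use Theorem 3.4 with $F(p_0)$ in place of $F_0$, and Theorem 4.1 with $a=\epsilon$. ∎

### 4.2. Arbitrary trust region radii.

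If the radii are free, we must rule out every useful long step from every reachable point. We do this with three groups of variables. The group $z$ carries almost all of the gradient. The group $x$ has the largest residual coefficient and lies in a narrow valley that no single singular vector follows. A scalar $w$ makes every long step increase $F$.

Let $k$ be the least integer greater than $\omega^{-2}$. For $\nu=0.75$ and $\nu=0.8$, we have $k=3$. Define the constants

$$\alpha=\frac{\omega+k^{-1/2}}2,\qquad\gamma=\omega-\alpha\in(0,\tfrac12),\qquad A=\frac{12\sqrt k}{\eta_1\omega},\qquad M=A+\frac{3(A+2)}{\gamma^2}.$$

For $n\ge k+2$, put $d=n-k-1\ge n/(k+2)$ and

$$\beta=\frac{4\epsilon}{\gamma\sqrt d},\qquad\mu=18\sqrt k\,a\beta,\qquad T=\frac\beta a.$$

In this subsection, $C$ denotes constants that depend only on $\nu$ and $\eta_1$. We assume that $\epsilon$ and $a\sqrt n$ are sufficiently small, again depending only on $\nu$ and $\eta_1$. Note that $n\beta^2\le C\epsilon^2$.

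Write $p=(x,w,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^d$, and set

$$e=k^{-1/2}(1,\dots,1)^T,\qquad\xi=e^Tx,\qquad y=x-\xi e,\qquad q(x)=\|y\|^2+\mu^2\xi^2.$$

Let $a_i=a(1+i/k)$ for $i=1,\dots,k$, and choose distinct $\lambda_1,\dots,\lambda_d\in[\gamma/4,\gamma/2]$. The residual has $m=n+k+3$ entries:

$$r(p)=\Big(\sqrt{1+q(x)},\ (a_i\cos x_i,\,a_i\sin x_i)_{i\le k},\ \sqrt{1+w^2},\ 4a\cos w,\ 4a\sin w,\ (\lambda_iz_i)_{i\le d}\Big). \tag{4.1}$$

The trigonometric entries shape the SVD but add only a constant to the objective. Indeed,

$$F=F_*+\tfrac12\Big(\|y\|^2+\mu^2\xi^2+w^2+\sum_i\lambda_i^2z_i^2\Big),\qquad F_*=1+8a^2+\tfrac12\sum_ia_i^2. \tag{4.2}$$

With $g_x=y+\mu^2\xi e$ denoting the $x$ part of the gradient, $J^TJ$ has the three diagonal blocks

$$\operatorname{diag}(a_i^2)+\frac{g_xg_x^T}{1+q(x)},\qquad 16a^2+\frac{w^2}{1+w^2},\qquad\operatorname{diag}(\lambda_i^2), \tag{4.3}$$

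and no other nonzero entries. Let $\Omega$ be the set on which

$$\tfrac12\le\mu\xi\le2,\qquad\|y\|\le M\mu,\qquad\nu a\beta<w<2\nu a\beta,\qquad\beta<\lambda_iz_i<2\beta\quad(i\le d).$$

On $\Omega$,

$$\|g\|>\frac\gamma4\beta\sqrt d=\epsilon,\qquad\frac\mu2\le\|g_x\|\le(M+2)\mu\le Ca\beta. \tag{4.4}$$

In the next three lemmas, $p\in\Omega$, $\tau\le a$, and Algorithm SU uses the GCV rule.

**Lemma 4.3.** *The following statements hold.*

1. *Each right singular vector lies in one of the three blocks, and none is discarded. In order of decreasing singular value, the $z$ components come first, then $w$, then the $x$ components. The $x$ components satisfy $|e^Tv_i|\le\alpha$.*
2. *The $z$ components have $|t_i|=z_i\in[\beta,8\beta/\gamma]$. The $w$ component has $\nu T/25\le|t_w|\le\nu T/8$.*
3. *Every index $j$ that maximizes $|b_j|$ is an $x$ component, and*
$$|t_j|>T,\qquad|g^Tv_j|\ge\frac{\|g_x\|}{3\sqrt k}.$$
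4. *We have $b_i^2\le C\beta^2$ for all $i$, and the GCV rule gives $I=\emptyset$.*

*Proof.* Since $\beta$ is small, $\|g_x\|\le a$ and $w\le a$. By (4.3), the singular values of the $x$ block lie in $(a,3a)$, and $\sigma_w\in[4a,5a]$. Those of the $z$ block are at least $\gamma/4>5a$.

After division by $a^2$, the $x$ block is within $C\beta^2$ of the fixed matrix $\operatorname{diag}((1+i/k)^2)$, whose eigenvalues are simple. For small $\beta$, each unit eigenvector is therefore within $\alpha-k^{-1/2}$ of a signed coordinate vector. This proves statement 1.

Statement 2 follows from $t_i=v_i^Tg/\sigma_i^2$ and the definition of $\Omega$.

Next, $b_i=v_i^Tg/\sigma_i$. The $z$ and $w$ components have $|b_i|<2\beta$. In the $x$ block, (4.4) gives

$$3\beta\le\frac{\|g_x\|}{3a\sqrt k}\le\max_i|b_i|\le\frac{\|g_x\|}{a}\le C\beta.$$

Together with $a<\sigma_j<3a$, this proves statement 3 and the bound in statement 4.

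Finally, $m\le3n$, so $mb_i^2\le C\epsilon^2<1<\|r\|^2$. If $|I|=l\ge1$, then

$$\|r\|^2-\sum_{i\in I}b_i^2>\|r\|^2(1-l/m)>\|r\|^2(1-l/m)^2.$$

By (2.4), $G>\|r\|/m^2$ in this case. The candidate $\theta=\max_i|b_i|$ gives $I=\emptyset$ and $G=\|r\|/m^2$, so it is the minimizer. ∎

**Lemma 4.4.** *Let $s=(s_x,s_w,s_z)$ be the step for any radius $\delta>0$, and suppose that $F(p+s)<F(p)$. Then*

$$s_w=0,\qquad s_z=0,\qquad\|s\|=\delta\le3\|g_x\|/\gamma^2,$$

*and $|v_j^Ts|\ge\omega\delta$ for an index $j$ that maximizes $|b_j|$.*

*Proof.* Suppose first that $\delta>T$. We claim that $\psi_w=1$. This is clear if the Gauss–Newton step is taken. Otherwise, step 2 begins with the $z$ components and $w$. Their combined length is at most

$$\frac{8\sqrt n\,\beta}{\gamma}+\frac{\nu T}8=\Big(\frac{8a\sqrt n}{\gamma}+\frac\nu8\Big)T<\nu\delta,$$

so all of them are included in full. By (2.3), (4.2), and Lemma 4.3,

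$$F(p)-F(p+s)\le\sum_ib_i^2-\tfrac12t_w^2\le\Big(Cna^2-\frac{\nu^2}{1250}\Big)T^2<0.$$

This contradicts the hypothesis. Hence $\delta\le T$.

By Lemma 4.3, the Gauss–Newton step does not fit, $I=\emptyset$, and every maximizer of $|b_j|$ is skipped. Step 3 gives all the remaining length to one such index $j$. Thus $\|s\|=\delta$ and $|v_j^Ts|\ge\omega\delta$, and every other component is included in full or not at all. The change in $y$ satisfies

$$\|s_x-(e^Ts_x)e\|\ge|v_j^Ts_x|-|e^Ts_x|\,|e^Tv_j|\ge(\omega-\alpha)\delta=\gamma\delta.$$

We now bound the reduction of (4.2) block by block. The $x$ block contributes at most $\|g_x\|\delta-\gamma^2\delta^2/2$. Each $z_i$ is either kept or set to zero, so the $z$ block contributes $\frac12\sum_i\lambda_i^2(s_z)_i^2\le\gamma^2\delta^2/8$. The variable $w$ is either kept or multiplied by $1-\sigma_w^{-2}\le-1$, so its contribution is not positive. Therefore

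$$0<F(p)-F(p+s)\le\|g_x\|\delta-\tfrac38\gamma^2\delta^2.$$

It follows that $\delta\le3\|g_x\|/\gamma^2\le Ca\beta$. For small $a$, this is less than both $\beta$ and $\nu T/25$. By statement 2 of Lemma 4.3, neither $w$ nor any $z$ component can have been included. ∎

Short steps could still build up a large oscillation across the valley, which would permit longer steps later. The acceptance test prevents this.

**Lemma 4.5.** *If the step has $\rho\ge\eta_1$, then the new point satisfies $\|y'\|\le M\mu$.*

*Proof.* Lemma 4.4 applies. By (2.3) and Lemma 4.3,

$$F(p)-F(p+s)\ge\frac{\eta_1}2\psi_jb_j^2=\frac{\eta_1}2|g^Tv_j|\,|v_j^Ts|\ge\frac{\eta_1\omega}{6\sqrt k}\|g_x\|\delta\ge\frac{2\|y\|\delta}{A}.$$

Only $x$ changes, and $\frac12\mu^2(\xi^2-\xi'^2)\le\mu^2\xi(\xi-\xi')\le2\mu\delta$. Hence (4.2) gives

$$\tfrac12\big(\|y\|^2-\|y'\|^2\big)\ge2\delta\big(\|y\|/A-\mu\big).$$

If $\|y\|\ge A\mu$, then $\|y'\|\le\|y\|\le M\mu$. Otherwise $\|g_x\|\le(A+2)\mu$, and Lemma 4.4 gives

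$$\|y'\|\le A\mu+3(A+2)\mu/\gamma^2=M\mu.\qquad∎$$

We can now bound the length of every possible run.

**Theorem 4.6.** *Fix $\nu,\eta_1\in(0,1)$, and let $k$ be the least integer greater than $1/(1-\nu^2)$. There is a constant $c>0$ such that, whenever $n\ge k+2$, $0<\epsilon\le c$, and $0<a\le c/\sqrt n$, the residual (4.1) has the following properties.*

1. *It is real analytic, with $\|J\|\le2$. Its derivatives of each positive order are bounded independently of $n$, $a$, and $\epsilon$. The objective $F$ is a strictly convex quadratic with $\|\nabla^2F\|\le1$.*
2. *There is a nonempty open set of starting points, with $1\le F(p_0)\le4$, for which the following holds. Let $p_{l+1}=p_l+s_l$, where $s_l$ is computed by Algorithm SU with the GCV rule, an arbitrary radius $\delta_l>0$, and an arbitrary cut-off $\tau_l\le a$. If every $s_l$ has $\rho\ge\eta_1$, then*

$$\|\nabla F(p_l)\|>\epsilon\quad\text{and}\quad F(p_l)\ge\min F+\tfrac18\qquad\text{for all }\ l\le\frac{c\,n}{a^2\epsilon^2}.$$

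*Proof.* The bounds on $\nabla^2F$ and $J$ follow from (4.2), (4.3), $\mu\le1$, and $\|g_x\|^2\le q(x)$. The function $u\mapsto(1+\|u\|^2)^{1/2}$ has bounded derivatives of every positive order, and in (4.1) it is composed with linear maps of norm at most 1. The other entries are linear or trigonometric. This proves statement 1.

For statement 2, take the open subset of $\Omega$ on which $1<\mu\xi<3/2$ and $\|y\|<M\mu$. There $q(x)\le9/4+M^2\mu^2\le4$. The $w$ and $z$ terms in (4.2) are at most $C\epsilon^2$, so $1\le F(p_0)\le4$.

Suppose that $p_0,\dots,p_l\in\Omega$. By Lemmas 4.4 and 4.5, the point $p_{l+1}$ has the initial values of $w$ and $z$ and satisfies $\|y\|\le M\mu$. Since $F$ decreases, so does $q$, and hence $\mu\xi\le2$. By Lemma 4.4 and (4.4), each step changes $\mu\xi$ by at most $3(M+2)\mu^2/\gamma^2$. By induction, $p_l\in\Omega$ whenever

$$l\le\frac{\gamma^2}{6(M+2)\mu^2}.$$

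Since $\mu^2\le Ca^2\epsilon^2/n$, this range includes all $l\le cn/(a^2\epsilon^2)$ for a suitable $c$. On $\Omega$, the two asserted inequalities follow from (4.4) and (4.2). ∎

Taking $a=\tau$ matches the order in Theorem 3.4. Taking $a=\epsilon$ gives one problem that requires $cn\epsilon^{-4}$ steps for all radii and for every cut-off permitted in [7]. For the published values of $\nu$, five unknowns suffice.

*Remark 4.7.* A nonzero optimal residual is not essential. By (2.3) and Lemma 4.3, every trial point generated from $\Omega$ has $F\ge F_*+1/8-C\epsilon^2>F_*+1/10$. Let $h$ be a fixed smooth function with $h(0)=0$ and $h=1$ on $[1/20,\infty)$. Replacing $r$ by $h(F-F_*)\,r$ gives a zero-residual problem with the same trials and the same lower bound. Its Jacobian and Hessian remain uniformly bounded, because $r$ and $\nabla F$ are uniformly bounded where the change is made. The new residual is smooth but not analytic, and its objective is not quadratic.

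## 5. A comparison with Levenberg–Marquardt.

The preference for large residual coefficients can also be very effective. In the next example, the preferred singular vector points along the valley. LM instead follows the classical zigzag of steepest descent.

**Theorem 5.1.** *Let $\epsilon=2^{-i}$, with $i$ a sufficiently large integer, and consider*

$$r(x,y)=\big(\epsilon x,\ \sqrt{1+y^2}\big),\qquad x_0=\frac9{8\epsilon},\qquad y_0\in\Big[\frac\epsilon2,\frac{4\epsilon}5\Big],\qquad\delta_0=\frac{5\epsilon}2.$$

*Use the iteration of section 2.2 with the default $\eta_1,\eta_2$. Then TREGS, with any threshold rule and any $\tau\le\epsilon$, stops after one accepted step and $2\log_2(1/\epsilon)$ trials. With LM steps, the iteration takes more than $\epsilon^{-2}/20$ accepted steps.*

*Proof.* Here $F=\frac12(1+\epsilon^2x^2+y^2)$, $g=(\epsilon^2x,y)$, and $J=\operatorname{diag}(\epsilon,y/\sqrt{1+y^2})$. At the starting point,

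$$\sigma_x=\epsilon>\sigma_y,\qquad|b_x|=\tfrac98>|b_y|,\qquad|t_x|=x_0,\qquad|t_y|>\tfrac{10}9x_0.$$

In particular, the $y$ component is not critical.

Consider TREGS. The radii $2^j\delta_0$ with $0\le j\le2i-2$ are at most $\frac59x_0$, with equality for the last one. Each gives the incomplete step $(-\delta,0)$ with $\rho=1$, so the radius is doubled. The next radius is $\frac{10}9x_0$. The Gauss–Newton step does not fit, and the $x$ component is included in full.

If $\sigma_y<\tau$, this step is $(-x_0,0)$ and is accepted. Otherwise, the $y$ component receives the remaining length $\sqrt{19}/(8\epsilon)$. Then $F$ increases, and the saved step $(-\frac59x_0,0)$ is accepted. In both cases, the new gradient has norm at most $(\epsilon^2/4+y_0^2)^{1/2}<\epsilon$.

For LM, put $X=\epsilon x$, $Y=|y|/\epsilon$, and $Z=(X^2+Y^2)^{1/2}=\|g\|/\epsilon$. Suppose that

$$1\le X\le\tfrac98,\qquad\tfrac12\le Y\le\tfrac45,\qquad\delta=\tfrac52\epsilon. \tag{5.1}$$

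Then $Z\in[1.11,1.39]$ and $Y^2/Z^2\in[0.16,0.40]$. The step is $s=-(J^TJ+\lambda\,\mathrm{Id})^{-1}g$ with $\|s\|=\delta$. Since $\|J^TJ\|\le\epsilon^2$, we have $\lambda\le2Z/5\le\lambda+\epsilon^2$. Hence $s=-\delta g/\|g\|+O(\epsilon^3)$, uniformly on (5.1). Substitution gives

$$\rho=1-\frac{5Y^2}{4Z^3}+O(\epsilon^2),\qquad Y'=f(X,Y)+O(\epsilon^2),\qquad f(X,Y)=Y\Big(\frac5{2Z}-1\Big).$$

The leading term of $\rho$ lies in $[0.54,0.86]$. For small $\epsilon$, the step is therefore accepted and the radius is kept.

The function $f$ decreases in $X$, and

$$\frac{\partial f}{\partial Y}=\frac{5X^2}{2Z^3}-1\ge\frac{2.5\cdot0.6}{1.39}-1>0.$$

Thus $0.51<f(\frac98,\frac12)\le f(X,Y)\le f(1,\frac45)<0.77$, and $Y'\in[\frac12,\frac45]$ for small $\epsilon$. Each step decreases $X$, by at most $\frac52\epsilon^2$. So (5.1) holds, and $\|g\|>\epsilon$, at every iterate of index at most $\epsilon^{-2}/20$. ∎

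By Remark 3.5, no problem satisfying (2.1) with fixed constants can give a saving of larger order in Jacobian evaluations.

The safeguard of Remark 3.5 does not alter this run of TREGS. For $\delta\le\frac59x_0$, we have $R(s)/R^*\ge X/(2Z)>0.4$. In the last trial, $R(s)/R^*\ge b_x^2/\|r\|^2>1/2$. The safeguarded method therefore keeps the saving of Theorem 5.1 and needs only $O(\epsilon^{-2})$ accepted steps in the worst case.

## 6. Conclusions and future work.

The guarantee for the TREGS step can be raised from order $\epsilon^6/n$ to order $\min(\epsilon^2,\epsilon/\sqrt n)$, and no further. With the published cut-offs, the method needs $\Theta(n\epsilon^{-4})$ Jacobian evaluations in the worst case. Changing only the threshold rule does not improve this order, and for $n\ge5$ and small $\epsilon\sqrt n$ neither does changing only the radii. A comparison with the optimal model reduction restores the $O(\epsilon^{-2})$ bound at no cost in function or Jacobian evaluations.

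Two questions remain open. We have not treated arbitrary thresholds and arbitrary radii at the same time. Also, our residuals do not come from a DOT forward model, so they do not contradict the good performance reported in [7]. It would be useful to know which properties of parametric level set models exclude the behavior in section 4 and favor that in section 5.
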